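# EXACT CONVERGENCE THRESHOLDS OF A SELF-ADAPTIVE STEPSIZE METHOD FOR GENERALIZED SPLIT FEASIBILITY PROBLEMS

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the inertial viscosity method of Izuchukwu, Aphane and Aremu for finding a zero $x$ of $A+B$ with $Tx\in Fix(S)$ in real Hilbert spaces. Its two stepsizes are obtained from secant quotients with safety factors $\delta,\mu\in(0,1)$. We determine exactly which pairs $(\delta,\mu)$ make the method converge on every consistent problem, for three classes of mappings $S$. For general nonexpansive $S$, no pair does, so the published convergence theorem needs an additional hypothesis. For proximal mappings, and for metric projections, strong convergence is guaranteed if and only if $\delta$ does not exceed an explicit function of $\mu$. For problems with $A=0$, the two thresholds are $\big((\sqrt5-1)/2\big)^{1/2}$ and $\big((23+\sqrt{17})/32\big)^{1/2}$. The thresholds lie strictly beyond the range of Fejér monotonicity. Above them, we construct problems in $\mathbb R^4$ on which the iterates are attracted to a two-cycle of non-solutions.

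**Keywords.** Generalized split feasibility problems; Moreau envelope; Self-adaptive stepsize; Sharp threshold.

**2020 Mathematics Subject Classification.** 47J25, 65K15, 90C25.

## 1. INTRODUCTION

Let $T:H_1\to H_2$ be a bounded linear operator between real Hilbert spaces. Given nonempty closed convex sets $C\subset H_1$ and $Q\subset H_2$, the Split Feasibility Problem (SFP) of Censor and Elfving [1] is:

$$\text{Find } x\in C \text{ with } Tx\in Q. \tag{1.1}$$

Byrne [2] solved it by the iteration $x_{n+1}=P_C(x_n-\tau T^*(I-P_Q)Tx_n)$, where $0<\tau<2/\|T\|^2$. Takahashi *et al.* [3] replaced $C$ by the zero set of a maximal monotone operator $B$, and $Q$ by the fixed point set of a nonexpansive mapping $S$. Adding a monotone Lipschitz operator $A$ gives the Generalized Split Feasibility Problem (GSFP):

$$\text{Find } x\in H_1 \text{ with } 0\in Ax+Bx \text{ and } Tx\in Fix(S). \tag{1.2}$$

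Two devices are commonly used to avoid computing $\|T\|$. López *et al.* [4] obtain the stepsize from the value of the residual. The other device is a secant test

$$\tau\|Fx-Fy\|\le\delta\|x-y\| \tag{1.3}$$

for the operator $F$ of the forward step. With the correction step of Tseng [5], every $\delta<1$ is admissible. Without it, Bello Cruz and Nghia [6] proved Fejér monotonicity and convergence of the proximal gradient method for $\delta<1/2$, and Salzo [7] allowed $\delta<1$. For secant rules without linesearch, see [8, 9]. In the proximal gradient methods of [6, 7, 8, 9], the secant joins consecutive iterates, and the whole iteration is governed by one objective function.

Izuchukwu *et al.* [10] proposed a method of a different kind for (1.2). With $F=T^*(I-S)T$, its core is

$$\begin{cases} w_n=u_n-\tau_nFu_n,\\ y_n=(I+\lambda_nB)^{-1}(w_n-\lambda_nAw_n),\\ z_n=y_n-\lambda_n(Ay_n-Aw_n).\end{cases} \tag{1.4}$$

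The stepsize $\tau_n$ is adapted through (1.3) at the pair $(u_n,w_n)$. The stepsize $\lambda_n$ is adapted through the same test for $A$ at $(w_n,y_n)$, with a factor $\mu$. Thus the step along $F$ is uncorrected, and its test does not see the subsequent move from $w_n$ to $z_n$.

Strong convergence for all $\delta,\mu\in(0,1)$ is asserted in [10, Theorem 4.1]. However, the proof of [10, Lemma 4.1] treats $I-\tau_nF$ as $\tau_n\|T\|^2$-averaged. This requires $\tau_n\|T\|^2<1$, which the stepsize rule does not enforce. We therefore ask:

*For which pairs $(\delta,\mu)$ can the two secant tests replace the knowledge of $\|T\|$?*

For $m\in\{1,4\}$ and $\kappa\in(0,1]$, define

$$\Delta_m(\kappa):=\begin{cases}1-\dfrac{1-\kappa}{2m}, & \kappa^2+4m\kappa\le1,\\[3mm] \left(1-\dfrac{4}{(\sqrt\kappa+\sqrt{\kappa+4m}\,)^2}\right)^{1/2}, & \kappa^2+4m\kappa>1.\end{cases} \tag{1.5}$$

We say that convergence is *guaranteed* on a class of problems if the method converges to a solution for every consistent problem in the class, every viscosity contraction and all starting points. With $\kappa=(1-\mu^2)/(1+\mu^2)$, we prove the following.

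- If $S$ ranges over proximal mappings, strong convergence is guaranteed if and only if $\delta\le\Delta_1(\kappa)$.
- If $S$ ranges over metric projections, it is guaranteed if and only if $\delta\le\Delta_4(\kappa)$.
- On the subclasses with $A=0$, both statements hold with $\kappa=1$.
- If $S$ ranges over nonexpansive mappings, or even over linear firmly nonexpansive ones, convergence is guaranteed for no pair $(\delta,\mu)$.

A Fejér argument of the type used in [6] stops at $\delta=1-1/(2m)$, which is strictly below (1.5). Beyond that value the forward step can move away from a solution. Compositions involving such steps were studied by Bartz *et al.* [11] and Cegielski [12], who obtain convergence by relaxing the composition. No such relaxation is present in (1.4). We instead add a Moreau envelope of the infeasibility to the squared distance. Moreau envelopes serve as Lyapunov functions in a different setting in [13], and the use of cycles to delimit parameter regions is developed in [14]. Sharp parameter ranges for other splitting methods were found recently in [15, 16]. To our knowledge, the thresholds (1.5) are new.

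Section 2 collects the tools we need. Section 3 states the method and the algebraic properties of (1.5). Section 4 proves convergence up to the threshold and failure beyond it. Section 5 treats two special problems and gives a numerical example, and Section 6 concludes.

## 2. PRELIMINARIES

Let $H$ be a real Hilbert space. We write $P_C$ and $N_C$ for the metric projection and the normal cone of a nonempty closed convex set $C$. Then $\langle x-P_Cx,y-P_Cx\rangle\le0$ for $y\in C$, and $(I+\lambda N_C)^{-1}=P_C$ for $\lambda>0$.

A mapping $S$ is *firmly nonexpansive* if $2S-I$ is nonexpansive. It is a *proximal mapping* if $S=\operatorname{prox}_\psi:=(I+\partial\psi)^{-1}$ for a proper lower semicontinuous convex function $\psi$. Projections are proximal mappings, and proximal mappings are firmly nonexpansive.

**Lemma 2.1.** [17] *If $A:H\to H$ is monotone and Lipschitz continuous and $B$ is maximal monotone, then $A+B$ is maximal monotone. In particular, its zero set is closed and convex, and $v_k\in(A+B)y_k$, $y_k\rightharpoonup y$, $v_k\to0$ imply $0\in(A+B)y$.*

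**Lemma 2.2.** [17] *Let $S=\operatorname{prox}_\psi$ have a fixed point. Then*

$$E(y):=\min_v\{\psi(v)+\tfrac12\|y-v\|^2\}-\min\psi$$

*is convex, nonnegative and Fréchet differentiable, with nonexpansive gradient $I-S$. It vanishes exactly on $Fix(S)=\operatorname{argmin}\psi$.*

**Lemma 2.3.** [17] *If $\Phi:H\to\mathbb R$ is convex with $L$-Lipschitz gradient, then, for all $x,y\in H$,*

$$\Phi(x)\ge\Phi(y)+\langle\nabla\Phi(y),x-y\rangle+\tfrac1{2L}\|\nabla\Phi(x)-\nabla\Phi(y)\|^2.$$

**Lemma 2.4.** [18] *Let $a_n\ge0$, $\beta_n\in(0,1)$, $\sum\beta_n=\infty$ and $a_{n+1}\le(1-\beta_n)a_n+\beta_nd_n$. Suppose that $\limsup_kd_{n_k}\le0$ along every subsequence with $\liminf_k(a_{n_k+1}-a_{n_k})\ge0$. Then $a_n\to0$.*

**Lemma 2.5.** (Opial; see [17]) *Let $\emptyset\ne\Gamma\subset H$. If $\|x_n-p\|$ converges for every $p\in\Gamma$ and all weak cluster points of $\{x_n\}$ lie in $\Gamma$, then $\{x_n\}$ converges weakly to a point of $\Gamma$.*

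## 3. THE METHOD AND ITS THRESHOLD

The first two assumptions and the algorithm are those of [10].

**Assumption 3.1.**

(a) $A:H_1\to H_1$ is monotone and Lipschitz continuous, and $B:H_1\to2^{H_1}$ is maximal monotone.

(b) $T\ne0$ is bounded and linear, $S:H_2\to H_2$ is nonexpansive, and $f:H_1\to H_1$ is $\rho$-Lipschitz with $\rho\in(0,1)$.

(c) The solution set $\Gamma$ of (1.2) is nonempty.

**Assumption 3.2.** $\alpha_n\in(0,1)$, $\alpha_n\to0$, $\sum\alpha_n=\infty$, $\varepsilon_n>0$ and $\varepsilon_n/\alpha_n\to0$.

**Algorithm 3.3.**

**Step 0.** Fix $\tau_1,\lambda_1>0$, $\delta,\mu\in(0,1)$, $\theta\ge3$ and $x_0,x_1\in H_1$. For $n=1,2,\dots$, perform Steps 1–3.

**Step 1.** Pick $\theta_n\in[0,\frac{n-1}{n+\theta-1}]$ with $\theta_n\|x_n-x_{n-1}\|\le\varepsilon_n$, and put $u_n=x_n+\theta_n(x_n-x_{n-1})$.

**Step 2.** Compute $w_n,y_n,z_n$ by (1.4), and put $x_{n+1}=\alpha_nf(x_n)+(1-\alpha_n)z_n$.

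**Step 3.** Reading a quotient with zero denominator as $+\infty$, put

$$\tau_{n+1}=\min\Big\{\tau_n,\frac{\delta\|w_n-u_n\|}{\|Fw_n-Fu_n\|}\Big\},\qquad\lambda_{n+1}=\min\Big\{\lambda_n,\frac{\mu\|w_n-y_n\|}{\|Aw_n-Ay_n\|}\Big\}. \tag{3.1}$$

We omit the stopping test of [10], which can only be met at a solution. By the *plain method* we mean the same iteration with $\alpha_n=\theta_n=0$.

**Assumption 3.4.** The numbers $m$ and $\kappa$ are related to the data as follows.

(a) Either $m=1$ and $S$ is a proximal mapping, or $m=4$ and $S$ is a metric projection.

(b) Either $\kappa=(1-\mu^2)/(1+\mu^2)$, or $\kappa=1$ and $A=0$.

The first lemma is essentially [10, Lemma 3.2].

**Lemma 3.1.** *Under Assumption 3.1, $\tau_n\downarrow\tau>0$ and $\lambda_n\downarrow\lambda>0$. Moreover,*

$$\tau_n\|Fw_n-Fu_n\|\le\delta_n\|w_n-u_n\|,\qquad\lambda_n\|Aw_n-Ay_n\|\le\mu_n\|w_n-y_n\|, \tag{3.2}$$

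*where $\delta_n:=\delta\tau_n/\tau_{n+1}\to\delta$ and $\mu_n:=\mu\lambda_n/\lambda_{n+1}\to\mu$.*

*Proof.* Since $F$ and $A$ are Lipschitz continuous, the quotients in (3.1) are bounded away from zero. Both nonincreasing sequences therefore have positive limits, and (3.2) follows from (3.1). □

**Lemma 3.2.** *Let $m\in\{1,4\}$, $\kappa\in(0,1]$ and $\Delta=\Delta_m(\kappa)$. Then $1-\frac1{2m}<\Delta<1$, and there is $t\in(0,1)$ such that*

$$mt^2<1,\qquad 2mt+\kappa\ge1,\qquad\Delta^2=1-\frac{t(2-t)}{2mt+\kappa}, \tag{3.3}$$

*and, for all vectors $g,h$ in a Hilbert space,*

$$q(g,h):=\|g\|^2-2\Big(m+\frac\kappa t\Big)\langle g,h\rangle+\frac\kappa{t^2}\|h\|^2\le\frac m{1-t}\big(\|g-h\|^2-\Delta^2\|g\|^2\big). \tag{3.4}$$

*Proof.* Put

$$t_0=\frac{\sqrt{\kappa^2+4m\kappa}-\kappa}{2m},\qquad t_1=\frac{1-\kappa}{2m},\qquad t=\max\{t_0,t_1\}.$$

Here $t_0$ is the positive root of $mt_0^2=\kappa(1-t_0)$. Hence $mt^2<1$, $2mt+\kappa\ge1$ and $mt^2\ge\kappa(1-t)$.

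On the first branch of (1.5), we have $t=t_1$, $2mt+\kappa=1$ and $\Delta=1-t$. On the second, $t=t_0$, $2mt+\kappa=\kappa(2-t)/t$ and $\Delta^2=1-t^2/\kappa$. This proves (3.3), and shows that the branches agree when $t_0=t_1$. Each branch is strictly increasing in $\kappa$, which gives the bounds on $\Delta$.

Finally, we claim that

$$q(g,h)=\frac m{1-t}\big(\|g-h\|^2-\Delta^2\|g\|^2\big)-\Big(\frac m{1-t}-\frac\kappa{t^2}\Big)\|h-tg\|^2.$$

The coefficients of $\|h\|^2$ and $\langle g,h\rangle$ agree by inspection. The coefficient of $\|g\|^2$ on the right is $\frac m{1-t}(1-\Delta^2-t^2)+\kappa$. It equals $2mt+\kappa=1$ on the first branch and $(1-\kappa)+\kappa=1$ on the second. Since $mt^2\ge\kappa(1-t)$, (3.4) follows. □

## 4. CONVERGENCE ANALYSIS

### 4.1. Convergence up to the threshold

In this subsection Assumptions 3.1 and 3.4 hold. The lemmas apply both to Algorithm 3.3 under Assumption 3.2 and to the plain method.

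Put $\Phi:=E\circ T$, with $E$ as in Lemma 2.2, and $L:=\|T\|^2$. Then $\Phi$ is convex and nonnegative, $\nabla\Phi=F$ is $L$-Lipschitz, and $\Phi(x)=0$ if and only if $Tx\in Fix(S)$.

We start with two three-point inequalities. Without its last term, (4.2) is an angle-boundedness inequality; cf. [19].

**Lemma 4.1.** *For all $p\in\Gamma$ and $u,w\in H_1$,*

$$\langle Fu,u-p\rangle\ge\langle Fw,u-w\rangle+\Phi(w), \tag{4.1}$$

$$\langle Fu,u-p\rangle\ge m\langle Fw,u-w\rangle+\tfrac1{4L}\|Fu-2Fw\|^2. \tag{4.2}$$

*Proof.* Convexity and $\Phi(p)=0$ give $\langle Fu,u-p\rangle\ge\Phi(u)\ge\Phi(w)+\langle Fw,u-w\rangle$, which is (4.1).

Since $Fp=0$, Lemma 2.3 at the pairs $(u,w)$ and $(w,p)$ gives

$$\Phi(u)\ge\langle Fw,u-w\rangle+\tfrac1{2L}\big(\|Fu-Fw\|^2+\|Fw\|^2\big)\ge\langle Fw,u-w\rangle+\tfrac1{4L}\|Fu-2Fw\|^2.$$

This proves (4.2) for $m=1$.

Let $S=P_Q$ and write $d_x=(I-P_Q)Tx$. The projection inequality yields $\langle Fu,u-p\rangle=\langle d_u,Tu-Tp\rangle\ge\|d_u\|^2$, and also

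$$4\langle Fw,u-w\rangle\le4\langle d_w,d_u-d_w\rangle=\|d_u\|^2-\|d_u-2d_w\|^2.$$

As $\|Fu-2Fw\|^2\le L\|d_u-2d_w\|^2$, we obtain (4.2) for $m=4$. □

**Lemma 4.2.** *For every $\bar\kappa\in(0,\kappa)$ there is $c_0>0$ such that, for all large $n$ and all $p\in\Gamma$,*

$$\|z_n-p\|^2+\bar\kappa\|z_n-w_n\|^2+c_0\|w_n-y_n\|^2\le\|w_n-p\|^2. \tag{4.3}$$

*Proof.* By (1.4),

$$\lambda_n^{-1}(w_n-z_n)\in(A+B)y_n, \tag{4.4}$$

so $\langle w_n-z_n,y_n-p\rangle\ge0$. Together with (3.2), this gives Tseng's inequality

$$\|w_n-p\|^2-\|z_n-p\|^2\ge\|w_n-y_n\|^2-\|z_n-y_n\|^2\ge(1-\mu_n^2)\|w_n-y_n\|^2. \tag{4.5}$$

Monotonicity of $A$ gives $\langle z_n-y_n,w_n-y_n\rangle\ge0$, and hence

$$\|z_n-w_n\|^2\le(1+\mu_n^2)\|w_n-y_n\|^2. \tag{4.6}$$

If $\kappa=(1-\mu^2)/(1+\mu^2)$, then $1-\mu_n^2-\bar\kappa(1+\mu_n^2)\to(1+\mu^2)(\kappa-\bar\kappa)>0$, and (4.3) follows. If $A=0$, the same argument applies with $\mu_n$ and $\mu$ replaced by $0$. □

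The next lemma is the main step. It lets the decrease in (4.3) pay for a possible increase during the following forward step.

**Lemma 4.3.** *Let $\delta\le\Delta_m(\kappa)$, and put*

$$D_n:=\Phi(w_n)+\|u_n-w_n\|^2+\|w_n-y_n\|^2.$$

*There exist $\gamma,c>0$ and a function $\Psi:H_1\to[0,\infty)$, with $\sqrt\Psi$ $1$-Lipschitz, such that, for all large $n$ and all $p\in\Gamma$,*

$$\|z_n-p\|^2+(1+2\gamma)\Psi(z_n)+cD_n\le\|u_n-p\|^2+\Psi(u_n). \tag{4.7}$$

*Proof.* Take $\Delta,t,q$ from Lemma 3.2, and put $\beta=1/(2\tau_1L)$ and $M=2\kappa/t$. For $\eta\in[0,1)$, let $m_\eta=(1-\eta)m+\eta$ and

$$q_\eta(g,h)=\|g\|^2-(2m_\eta+M)\langle g,h\rangle+\frac{\kappa\|h\|^2}{(1-\eta)t^2}-(1-\eta)\beta\|g-2h\|^2.$$

We first show that, for some $\eta\in(0,1)$,

$$\|g-h\|\le(\Delta+\eta)\|g\|\quad\Longrightarrow\quad q_\eta(g,h)\le-\eta\|g\|^2. \tag{4.8}$$

The case $g=0$ is trivial. By homogeneity, it suffices to take $g=(1,0)$ and $h\in\mathbb R^2$. By (3.4), $q(g,\cdot)$ is nonpositive on the closed disc $\|g-h\|\le\Delta$ and negative in its interior. The term $\|g-2h\|^2$ vanishes only at $h=g/2$, which is an interior point because $\Delta>1/2$. Thus $q_0=q-\beta\|g-2h\|^2$ is negative on the whole closed disc. Compactness and continuity in $(\eta,h)$ give (4.8) for small $\eta>0$. Fix such an $\eta$.

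Now put $g=\tau_nFu_n=u_n-w_n$ and $h=\tau_nFw_n$. Multiply (4.2) by $2(1-\eta)\tau_n$ and (4.1) by $2\eta\tau_n$, and add. Since $\tau_n\le\tau_1$,

$$2\langle g,u_n-p\rangle\ge2m_\eta\langle g,h\rangle+(1-\eta)\beta\|g-2h\|^2+2\eta\tau_n\Phi(w_n). \tag{4.9}$$

For any $v\in H_1$, convexity and Young's inequality give

$$\begin{aligned}M\tau_n\big(\Phi(w_n)-\Phi(v)\big)&\le M\langle h,u_n-v\rangle-M\langle g,h\rangle\\&\le(1-\eta)\kappa\|u_n-v\|^2+\frac{\kappa\|h\|^2}{(1-\eta)t^2}-M\langle g,h\rangle.\end{aligned} \tag{4.10}$$

Insert (4.9) into $\|w_n-p\|^2=\|u_n-p\|^2+\|g\|^2-2\langle g,u_n-p\rangle$, and add (4.10). We obtain

$$\begin{aligned}&\|w_n-p\|^2+(M+2\eta)\tau_n\Phi(w_n)\\&\qquad\le\|u_n-p\|^2+M\tau_n\Phi(v)+(1-\eta)\kappa\|u_n-v\|^2+q_\eta(g,h).\end{aligned} \tag{4.11}$$

Define

$$\Psi(x):=\inf_{v\in H_1}\big\{(M+\eta)\tau\Phi(v)+(1-\eta)\kappa\|x-v\|^2\big\}.$$

Then $\sqrt\Psi$ is an infimum of nonnegative $1$-Lipschitz functions, so it is $1$-Lipschitz.

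For large $n$, we have $\delta_n\le\Delta+\eta$ and $M\tau_n\le(M+\eta)\tau$. By (3.2), the implication (4.8) then applies. Taking the infimum over $v$ in (4.11) and using $\tau_n\ge\tau$, we get

$$\|w_n-p\|^2+(M+2\eta)\tau\Phi(w_n)+\eta\|u_n-w_n\|^2\le\|u_n-p\|^2+\Psi(u_n). \tag{4.12}$$

Choose $\gamma>0$ so small that $\bar M:=(1+2\gamma)(M+\eta)<M+2\eta$ and $\bar\kappa:=(1+2\gamma)(1-\eta)\kappa<\kappa$. Taking $v=w_n$ in the definition of $\Psi(z_n)$ gives

$$(1+2\gamma)\Psi(z_n)\le\bar M\tau\Phi(w_n)+\bar\kappa\|z_n-w_n\|^2.$$

Adding this inequality to (4.3) and (4.12) proves (4.7), with $c=\min\{c_0,\eta,(M+2\eta-\bar M)\tau\}$. □

**Lemma 4.4.** *If $D_{n_k}\to0$ and $x_{n_k}\rightharpoonup x$, then $x\in\Gamma$.*

*Proof.* Since $u_n-x_n\to0$, both $w_{n_k}$ and $y_{n_k}$ converge weakly to $x$. Weak lower semicontinuity gives $\Phi(x)=0$, that is, $Tx\in Fix(S)$. By (4.6) and Lemma 3.1, the left side of (4.4) tends to zero along $\{n_k\}$. Lemma 2.1 gives $0\in(A+B)x$. □

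We can now prove the positive half of our answer.

**Theorem 4.1.** *Let Assumptions 3.1, 3.2 and 3.4 hold, and let $\delta\le\Delta_m(\kappa)$. Then every sequence generated by Algorithm 3.3 converges strongly to the unique point $p$ with $p=P_\Gamma f(p)$.*

*Proof.* The set $\Gamma$ is closed and convex, so $P_\Gamma f$ is a contraction and $p$ is well defined. Put

$$R(x)=\big(\|x-p\|^2+\Psi(x)\big)^{1/2},\qquad r_n=R(x_n),\qquad b_n=\langle f(p)-p,x_{n+1}-p\rangle.$$

All estimates below are for large $n$. Since $R$ is $2$-Lipschitz, (4.7) gives $\|z_n-p\|\le R(u_n)\le r_n+2\varepsilon_n$. Hence there is a constant $K$ such that

$$R(u_n)^2\le r_n^2+K\varepsilon_n(1+r_n^2),\qquad\|f(x_n)-z_n\|^2\le K(1+r_n^2),\qquad|b_n|\le K(1+r_n).$$

The inequality $\|x+y\|^2\le\|x\|^2+2\langle y,x+y\rangle$ gives

$$\begin{aligned}\|x_{n+1}-p\|^2&\le\|\alpha_n(f(x_n)-f(p))+(1-\alpha_n)(z_n-p)\|^2+2\alpha_nb_n\\&\le\alpha_n\rho^2r_n^2+(1-\alpha_n)\|z_n-p\|^2+2\alpha_nb_n.\end{aligned}$$

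The Lipschitz property of $\sqrt\Psi$ gives

$$\Psi(x_{n+1})\le(1+\gamma)\Psi(z_n)+(1+\gamma^{-1})K\alpha_n^2(1+r_n^2).$$

Eventually $1+\gamma\le(1-\alpha_n)(1+2\gamma)$ and $\alpha_n\le1/2$. Adding the last two estimates and applying (4.7), we find

$$r_{n+1}^2\le\big(1-(1-\rho^2)\alpha_n\big)r_n^2-\frac c2D_n+\alpha_n\big(2b_n+\omega_n(1+r_n^2)\big), \tag{4.13}$$

where $\omega_n=K\varepsilon_n/\alpha_n+(1+\gamma^{-1})K\alpha_n\to0$.

For a suitable constant $K'$, we eventually have $2b_n+\omega_n(1+r_n^2)\le\frac12(1-\rho^2)(r_n^2+K')$. Then (4.13) gives $r_{n+1}^2\le\max\{r_n^2,K'\}$. Thus $\{r_n\}$, $\{x_n\}$, $\{z_n\}$ and $\{b_n\}$ are bounded.

Let $\{n_k\}$ satisfy $\liminf_k(r_{n_k+1}^2-r_{n_k}^2)\ge0$. By (4.13), $D_{n_k}\to0$. Using (4.6), we deduce that $x_{n_k+1}-x_{n_k}\to0$. By Lemma 4.4, every weak cluster point $x$ of $\{x_{n_k}\}$ lies in $\Gamma$, and therefore satisfies $\langle f(p)-p,x-p\rangle\le0$. Consequently $\limsup_kb_{n_k}\le0$.

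Lemma 2.4, applied to (4.13) with $a_n=r_n^2$ and $\beta_n=(1-\rho^2)\alpha_n$, now gives $r_n\to0$. Hence $x_n\to p$. □

**Theorem 4.2.** *Let Assumptions 3.1 and 3.4 hold, and let $\delta\le\Delta_m(\kappa)$. Then the plain method converges weakly to a point of $\Gamma$, and $\sum D_n<\infty$.*

*Proof.* Fix $p\in\Gamma$ and put $V_n=\|x_n-p\|^2+\Psi(x_n)$. For large $n$, (4.7) reads $V_{n+1}+2\gamma\Psi(x_{n+1})+cD_n\le V_n$. Hence $V_n$ converges, $\Psi(x_n)\to0$ and $\sum D_n<\infty$. Thus $\|x_n-p\|$ converges, and Lemmas 4.4 and 2.5 apply. □

### 4.2. Failure beyond the threshold

**Theorem 4.3.** *Let $m\in\{1,4\}$, $\mu\in(0,1)$, $\kappa\in\{\frac{1-\mu^2}{1+\mu^2},1\}$ and $\Delta_m(\kappa)<\delta<1$. Fix any $\tau_1,\lambda_1>0$ and any sequences satisfying Assumption 3.2. Then there are data satisfying Assumptions 3.1 and 3.4, with $H_1=\mathbb R^4$ and $\dim H_2\le5$, and distinct points $u^+,u^-\notin\Gamma$, such that*

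$$x_{2k-1}\to u^+,\qquad x_{2k}\to u^-$$

*for every $x_1$ near $u^+$, every $x_0$ and every admissible choice of $\{\theta_n\}$. The same holds for the plain method. Moreover, $B$ is the normal cone of a triangle and $A$ is the gradient of a convex function.*

*Proof.* Let $e_1,\dots,e_4$ be the standard basis of $\mathbb R^4$.

*Step 1: Parameters.* Take $t$ from Lemma 3.2, and put $\xi_0=(1-\kappa)/2$ and $\sigma_0=\frac12\sqrt{2mt+\kappa-1}$. By (3.3),

$$\xi_0+2\sigma_0^2=mt,\qquad(1-t)^2+4\sigma_0^2=\Delta_m(\kappa)^2(1+4\sigma_0^2).$$

Choose $\sigma>\sigma_0$ so close to $\sigma_0$ that

$$(1-t)^2+4\sigma^2<\delta^2(1+4\sigma^2). \tag{4.14}$$

If $\kappa=1$, put $\xi=0$ and $a=0$. Otherwise $\xi_0=\mu^2/(1+\mu^2)$. In that case choose $\xi\in(0,\xi_0)$ with $\xi+2\sigma^2>mt$, and put $a=\xi e_1+\zeta e_4$. For $\zeta^2=\xi(1-\xi)$, we would have $\langle a,a-e_1\rangle=0$ and $\|a\|^2=\xi<\mu^2(1-\xi)=\mu^2\|a-e_1\|^2$. We take $\zeta^2$ slightly larger, so that

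$$\langle a,a-e_1\rangle>0,\qquad\|a\|<\mu\|a-e_1\|. \tag{4.15}$$

In both cases, $mt^2<1$ allows us to choose $s$ with

$$mt<s<\min\{\xi+2\sigma^2,\sqrt m\,\}. \tag{4.16}$$

For a small $\eta>0$, and then a large $K>0$, define

$$y^\pm=\pm\sigma e_2,\qquad u^\pm=y^\pm+a,\qquad w^\pm=u^\pm-e_1\pm\eta e_2,\qquad p=-Ke_3,$$

$$g^\pm=u^\pm-w^\mp=e_1\pm(2\sigma+\eta)e_2,\qquad h=te_1+\eta e_3.$$

By (4.14), for small $\eta$,

$$\|g^\pm-h\|<\delta\|g^\pm\|. \tag{4.17}$$

*Step 2: The operators $T$ and $S$.* We construct them so that

$$\tau_1Fu^\pm=g^\pm,\qquad\tau_1Fw^\pm=h,\qquad Tp\in Fix(S). \tag{4.18}$$

Let $b=(s-t)/2$ if $m=1$, and $b=s/4$ if $m=4$. Consider the affine functions

$$k_\pm(x)=s+\langle g^\pm,x-u^\pm\rangle,\qquad k_0(x)=b+\langle h,x-w^+\rangle.$$

Direct evaluation gives

$$\begin{aligned}&k_\mp(u^\pm)<k_\pm(u^\pm)=s,&&k_0(u^\pm)=b+t,\\&k_\mp(w^\pm)<k_\pm(w^\pm)=s-1+\eta(2\sigma+\eta),&&k_0(w^\pm)=b,\\&k_\pm(p)=s-\xi-\sigma(2\sigma+\eta),&&k_0(p)=k_0(0)-K\eta.\end{aligned}$$

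If $m=1$, put $\ell_i=k_i$ for $i\in\{+,-,0\}$. If $m=4$, put $\ell_\pm=k_\pm/\sqrt s$ and $\ell_0=2k_0/\sqrt s$. By (4.16), for small $\eta$ and large $K$:

- at $u^\pm$, the function $\ell_\pm$ is positive and strictly larger than the other two;
- at $w^+$ and $w^-$, the function $\ell_0$ is positive and strictly larger than the other two;
- at $p$, all three functions are negative.

Write $v_i=\nabla\ell_i$. In the next two paragraphs, $x$ is any of the four points $u^\pm,w^\pm$, the index $i$ is that of the largest function at $x$, and $N$ is large.

For $m=1$, take $H_2=\mathbb R^4$, $T=NI$ and $S=\operatorname{prox}_\psi$, where

$$\psi(y)=\tau_1^{-1}\max\{0,\ell_+(y/N),\ell_-(y/N),\ell_0(y/N)\}.$$

Then $Tp$ minimizes $\psi$. Put $y=Nx-v_i/(\tau_1N)$. Since $y/N\to x$ as $N\to\infty$, we have $\nabla\psi(y)=v_i/(\tau_1N)$ for large $N$. Thus $y+\nabla\psi(y)=Tx$, so $y=STx$ and $\tau_1Fx=v_i$. This is (4.18).

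For $m=4$, take $H_2=\mathbb R^4\times\mathbb R$, $Tz=\tau_1^{-1/2}(Nz,0)$ and $S=P_Q$, where

$$Q=\{y:\langle\nu_j,y\rangle+\tau_1^{-1/2}\ell_j(0)\le0,\ j=+,-,0\},\qquad\nu_j=\Big(\frac{v_j}N,\sqrt{1-\frac{\|v_j\|^2}{N^2}}\Big).$$

The $j$th constraint function equals $\tau_1^{-1/2}\ell_j(z)$ at $Tz$, so $Tp\in Q$. The projection of $Tx$ onto the $i$th half-space is $Tx-\tau_1^{-1/2}\ell_i(x)\nu_i$. It satisfies the $j$th constraint exactly when $\ell_j(x)\le\ell_i(x)\langle\nu_i,\nu_j\rangle$. This holds for large $N$, because $\langle\nu_i,\nu_j\rangle\to1$. Hence that point is $P_QTx$, and $\tau_1Fx=\ell_i(x)v_i$. The latter equals $g^\pm$ at $u^\pm$ and $(4b/s)h=h$ at $w^\pm$. Again (4.18) holds.

*Step 3: The operators $A$ and $B$.* Let $C=\operatorname{conv}\{y^+,y^-,p\}$ and $B=N_C$. If $\kappa=1$, let $A=0$. Otherwise let

$$Ax=\lambda_1^{-1}P_{[0,1]}\Big(\frac{2\langle a,x\rangle}{\langle a,a-e_1\rangle}\Big)\,a.$$

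This is the Lipschitz gradient of a convex function. In both cases $A=0$ on $C$, and $\lambda_1A=a$ near $w^\pm$. In particular, $p\in\Gamma$.

The vector $(w^\pm-a)-y^\pm=-e_1\pm\eta e_2$ has inner product $-2\eta\sigma$ with $y^\mp-y^\pm$, and $-\eta\sigma$ with $p-y^\pm$. Both are negative, so $P_C$ is constantly equal to $y^\pm$ near $w^\pm-a$.

Combining these facts with (4.15), (4.17), (4.18) and the continuity of $F$, we find $r>0$ such that

$$\left.\begin{aligned}&\|u_n-u^\pm\|\le2r,\\&\tau_n=\tau_1,\ \lambda_n=\lambda_1\end{aligned}\right\}\ \Longrightarrow\ y_n=y^\mp,\quad z_n=u^\mp,\quad\tau_{n+1}=\tau_1,\quad\lambda_{n+1}=\lambda_1. \tag{4.19}$$

Also $u^\pm\notin\Gamma$, since $Fu^\pm\ne0$. This settles the plain method.

*Step 4: Inertia and viscosity.* For $\Lambda>0$, replace $S,A,C$ by $\Lambda S(\cdot/\Lambda)$, $\Lambda A(\cdot/\Lambda)$, $\Lambda C$. This preserves the classes of the operators, and (4.19) persists with $u^\pm,y^\pm,r$ multiplied by $\Lambda$. We may therefore assume that $\sup_n\varepsilon_n\le r$.

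Put $\bar\alpha=\sup_n\alpha_n<1$, $\bar u=(u^++u^-)/2$ and $f(x)=\bar u-\rho(x-\bar u)$. Choose $\rho<1$ so close to $1$ that

$$\bar\alpha\big(r+(1-\rho)\|u^+-\bar u\|\big)\le r.$$

Suppose that $\|x_n-u^\pm\|\le r$ and that the stepsizes have not changed. Then (4.19) applies, and

$$\|x_{n+1}-u^\mp\|=\alpha_n\|f(x_n)-u^\mp\|\le\alpha_n\big(r+(1-\rho)\|u^+-\bar u\|\big)\le r.$$

By induction, this holds for all $n$ whenever $\|x_1-u^+\|\le r$. Since $\alpha_n\to0$, the conclusion follows. □

For general nonexpansive mappings there is no positive threshold.

**Theorem 4.4.** *Fix any $\delta,\mu\in(0,1)$, any $\tau_1,\lambda_1>0$ and any sequences satisfying Assumption 3.2. There are data satisfying Assumption 3.1, with $H_1=H_2=\mathbb R^2$, $A=B=0$, $f=0$ and $S$ linear and firmly nonexpansive, such that Algorithm 3.3 gives $\|x_n\|\to\infty$ whenever $\|x_1\|$ is large enough.*

*Proof.* Identify $\mathbb R^2$ with $\mathbb C$, and choose $\zeta$ with $|\zeta|=\delta$ and $\operatorname{Re}\zeta=\delta^2/4$. Let $T=2\tau_1^{-1/2}I$ and $Sy=(1-\zeta/4)y$. Since $|1-\zeta/2|=1$, the mapping $S$ is firmly nonexpansive. Also $\Gamma=\{0\}$.

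We have $\tau_1Fx=\zeta x$, so (3.1) gives $\tau_n=\tau_1$ for all $n$. Since $|1-\zeta|^2=1+\delta^2/2$,

$$|x_{n+1}|\ge(1-\alpha_n)\sqrt{1+\delta^2/2}\,\big(|x_n|-\bar\varepsilon\big),\qquad\bar\varepsilon:=\sup_n\varepsilon_n.$$

The factor in front is always positive, and it is at least some $\chi>1$ from an index $n_1$ onward. If $|x_1|$ is large, then $|x_{n_1}|>\chi\bar\varepsilon/(\chi-1)$. From then on, $|x_n|-\chi\bar\varepsilon/(\chi-1)$ grows at least geometrically. □

**Remark 4.1.** From (4.2) and (3.2) we obtain

$$\|w_n-p\|^2\le\|u_n-p\|^2+\big(1-2m(1-\delta_n)\big)\|u_n-w_n\|^2. \tag{4.20}$$

So the forward step is eventually Fejér monotone if $\delta<1-1/(2m)$. This bound cannot be raised. Indeed, for $\delta>1-1/(2m)$, Theorem 4.3 applies with $\mu$ close to $1$. In its example, (4.5) gives $\|w^--p\|>\|u^--p\|=\|u^+-p\|$, although the step from $u^+$ to $w^-$ passes the test.

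**Remark 4.2.** The first branch of (1.5) is the equation $1-2m(1-\delta)=\kappa$, which balances (4.20) against (4.3). The same balance governs the absence of spurious fixed points of a composition in [12, Theorem 3.6(iii), (v)]. For $A=0$, it would permit every $\delta<1$. The second branch comes from two-cycles, which that criterion does not detect.

**Remark 4.3.** Tseng's correction restores the conclusion of [10, Theorem 4.1] for every nonexpansive $S$ and all $\delta,\mu\in(0,1)$, with no further operator evaluation. Use $\tilde w_n=w_n-\tau_n(Fw_n-Fu_n)$ in place of $w_n$ when computing $y_n$, $z_n$ and $\lambda_{n+1}$.

Then (4.5), applied to the pairs $(F,0)$ and $(A,B)$, gives (4.7) with $\Psi=0$ and $D_n=\|u_n-w_n\|^2+\|\tilde w_n-y_n\|^2$. In Lemma 4.4, one gets $Fx=0$ from Lemma 2.1, and then $\frac12\|(I-S)Tx\|^2\le\langle Fx,x-p\rangle=0$. The proof of Theorem 4.1 is unchanged.

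## 5. APPLICATIONS AND A NUMERICAL EXAMPLE

### 5.1. Split minimization problems

Let $P:H_1\to\mathbb R$ be convex with Lipschitz gradient, and let $G$ and $\psi$ be proper, lower semicontinuous and convex. Consider the problem:

$$\text{Find } x\in\operatorname{argmin}(P+G) \text{ with } Tx\in\operatorname{argmin}\psi. \tag{5.1}$$

This is (1.2) with $A=\nabla P$, $B=\partial G$ and $S=\operatorname{prox}_\psi$. The examples of Theorem 4.3 have this form, so we obtain the following.

**Corollary 5.1.** *Strong convergence of Algorithm 3.3 is guaranteed on the problems (5.1) if and only if $\delta\le\Delta_1\big(\frac{1-\mu^2}{1+\mu^2}\big)$. For $\mu^2\ge(\sqrt5-1)/2$, this condition reads $\delta(1+\mu^2)\le1$. On the subclass $P=0$, the exact condition is $\delta^2\le(\sqrt5-1)/2$.*

Table 1 lists some values of (1.5).

**Table 1.** The largest admissible $\delta$, rounded to four decimals.

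| Class of $S$ | $A=0$ | $\mu=0.5$ | $\mu=0.9$ | limit $\mu\uparrow1$ |
|---|---|---|---|---|
| Metric projections | 0.9207 | 0.9110 | 0.8873 | 7/8 |
| Proximal mappings | 0.7862 | 0.7285 | 0.5525 | 1/2 |
| Firmly nonexpansive mappings | none | none | none | none |

### 5.2. The split feasibility problem

For $A=0$, $B=N_C$ and $S=P_Q$, the plain method is Byrne's iteration

$$w_n=x_n-\tau_nT^*(I-P_Q)Tx_n,\qquad x_{n+1}=P_Cw_n, \tag{5.2}$$

with $\tau_n$ given by (3.1). Theorems 4.1–4.3 give the following.

**Corollary 5.2.** *Let $\delta\in(0,1)$. The iteration (5.2) converges weakly to a solution for every consistent SFP and every starting point if and only if $\delta^2\le(23+\sqrt{17})/32$. The same condition characterizes guaranteed strong convergence of Algorithm 3.3 on SFPs.*

**Example 5.1.** Failure already occurs for small data. In $\mathbb R^3$, let

$$T(\xi_1,\xi_2,\xi_3)=\Big(\tfrac{25}{24}\xi_1,\ \tfrac{75}{14}\xi_2,\ \tfrac57(\xi_3-3\xi_1)\Big),$$

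$$C=\operatorname{conv}\{(0,4,0),(0,-4,0),(0,0,-30)\},$$

$$Q=\{(\eta_1,\eta_2,\eta_3):24\eta_1+7|\eta_2|\le0,\ 24\eta_1+7\eta_3\le-135\}.$$

The point $(0,0,-30)$ solves (1.1). The unit normals of $Q$ are $\nu_\pm=(24,\pm7,0)/25$ and $\nu_0=(24,0,7)/25$. The corresponding constraint values at $T\xi$ are

$$\ell_\pm=\xi_1\pm\tfrac32\xi_2,\qquad\ell_0=(2\xi_1+\xi_3+27)/5.$$

The triple $(\ell_\pm,\ell_\mp,\ell_0)$ equals $(6,-6,\frac{27}5)$ at $u^\pm=(0,\pm4,0)$, and $(\frac32,-\frac{27}2,3)$ at $w^\pm=(-6,\pm5,0)$. Since $\langle\nu_0,\nu_\pm\rangle=576/625>9/10$, the half-space calculation in the proof of Theorem 4.3 gives

$$Fu^\pm=(6,\pm9,0),\qquad Fw^\pm=(\tfrac65,0,\tfrac35).$$

Hence $u^\pm-Fu^\pm=w^\mp$ and $P_Cw^\mp=u^\mp$, while

$$\frac{\|Fu^\pm-Fw^\mp\|^2}{\|u^\pm-w^\mp\|^2}=\frac{58}{65}<0.95^2.$$

With $\tau_1=1$, $\delta=0.95$ and $x_1=u^+$, the iteration (5.2) never reduces its stepsize. It alternates forever between the non-solutions $u^+$ and $u^-$.

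## 6. CONCLUSION

We determined when the two secant rules of Algorithm 3.3 guarantee convergence on consistent generalized split feasibility problems. For general nonexpansive mappings they never do, and Tseng's correction repairs the method. For proximal mappings and for metric projections the uncorrected method is valid exactly on the region $\delta\le\Delta_m(\kappa)$, boundary included. Outside this region, attracting two-cycles occur in dimension four. In particular, the largest values of $\delta$ that are safe for every $\mu\in(0,1)$ are $1/2$ for proximal mappings and $7/8$ for projections.
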